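# A Dimension Threshold for Uniform Fluctuation Bounds in a Halpern-Type Iteration for Equilibrium Problems and Nonspreading Mappings

Claude

*Autonomous unpublished manuscript*

Plubtieng and Chornphrom proved strong convergence of a Halpern-type iteration that combines an equilibrium resolvent with a nonspreading mapping. We ask whether the number of $\varepsilon$-fluctuations of the iterates can be bounded in terms of $\varepsilon$, the control sequences, and the distances from the anchor and the starting point to a solution. In dimension at least four this is impossible for every admissible choice of the control sequences, even for smooth mappings. For nonincreasing anchor weights $\alpha_n$ and a constant resolvent parameter, we settle every dimension $d\ge2$: a bound exists if and only if $d=2$ and $\alpha_n$ has exact order $1/n$. For such weights, with the other parameters constant, the failure needs both ingredients: a bound exists in every Hilbert space if the bifunction is zero or the mapping is firmly nonexpansive.

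## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A bifunction $F:C\times C\to\mathbb R$ has the equilibrium set
$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$
We always impose the conditions (A1)–(A4) of Section 2, under which $F$ has resolvents $T_r$, $r>0$. Following Kohsaka and Takahashi [1], we call $S:C\to C$ *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2\qquad(x,y\in C).$$
Firmly nonexpansive mappings have this property. We write $\operatorname{Fix}(S)$ for the fixed point set.

In 1967, Halpern [2] introduced anchored iterations for nonexpansive mappings. Wittmann [3] later proved their convergence for weights such as $1/n$, and S. Takahashi and W. Takahashi [4] combined them with equilibrium resolvents. In 2010, Plubtieng and Chornphrom [5] took $S$ nonspreading and studied, for $u,x_1\in C$, the scheme
$$u_n=T_{r_n}x_n,\qquad y_n=\alpha_nu+(1-\alpha_n)u_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n,\tag{1.1}$$
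where
$$\alpha_n\in[0,1],\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<a\le\beta_n\le b<1,\quad\inf r_n>0.\tag{1.2}$$
Their theorem also assumes that the three control sequences have bounded variation. It gives strong convergence to the projection of $u$ onto $\operatorname{Fix}(S)\cap EP(F)$ when this set is nonempty. Chuang, Lin, and Takahashi [6] subsequently treated related schemes for quasi-nonexpansive mappings with perturbations.

No uniform rate of convergence is possible for (1.1), as $F=0$ and $S=(1-\delta)I$ show. The natural substitute is a bound on fluctuations. A sequence *has $N$ $\varepsilon$-fluctuations* if there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with $\|x_{i_\ell}-x_{j_\ell}\|\ge\varepsilon$ for every $\ell$.

In 1996, Jones, Ostrovskii, and Rosenblatt [7] proved an inequality which bounds this number by $O(\varepsilon^{-2})$ for the ergodic averages of a unit vector under a linear contraction. These averages are Halpern iterates with weights $1/(n+1)$. Avigad and Rute [8] obtained bounds in uniformly convex spaces. For nonlinear Halpern-type schemes with nonexpansive mappings, Kohlenbach [9], Dinis and Pinto [10], and very recently Dumitru and Leuştean [11] obtained uniform rates of metastability. Such a rate is weaker than a uniform fluctuation bound; see [8, 12]. We know of no earlier result on fluctuations for the nonspreading scheme (1.1).

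Fix the control sequences. Call $(C,F,S,u,x_1)$ a *normalized problem* if $S$ is nonspreading and some $p\in\operatorname{Fix}(S)\cap EP(F)$ satisfies $\|u-p\|\le1$ and $\|x_1-p\|\le1$. Let $N_H(\varepsilon,n)$ be the largest number of $\varepsilon$-fluctuations of $x_1,\dots,x_n$ over all normalized problems in $H$. Put $N_H(\varepsilon)=\sup_nN_H(\varepsilon,n)$ and $\varepsilon_0=1/2000$.

In this paper, we show that the theorem of [5] cannot be strengthened to a uniform fluctuation bound. If $\dim H\ge4$, or if $\dim H=3$ and $r_n$ is constant, then $N_H(\varepsilon_0)=\infty$ for all control sequences satisfying (1.2). In the same setting we find the order of $N_H(\varepsilon,n)$ for power weights (Theorem 3.1). In the plane, for nonincreasing $\alpha_n$ and constant $r_n$, a bound exists exactly when $\alpha_n$ has order $1/n$ (Theorem 3.2).

The examples rest on an interaction between the two operators. A nonspreading mapping that moves points by about $h$ can absorb arbitrary perturbations of order $h^2$. The resolvent can undo the displacement of order $h$, and the remaining perturbation then steers the iterates along a helix. For weights of order $1/n$, the squared distances to two suitable points have bounded variation on each dyadic block of indices. This leaves room for rotation in $\mathbb R^3$ but not in $\mathbb R^2$.

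## 2. Preliminaries

The standing conditions on $F$ are the following, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [13, 14]). *For $r>0$ and $x\in H$, exactly one point $z=T_rx\in C$ satisfies $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Moreover, $\operatorname{Fix}(T_r)=EP(F)$, and $T_r$ is firmly nonexpansive: $\|T_rx-T_ry\|^2\le\langle T_rx-T_ry,x-y\rangle$.*

**Lemma 2.2** (see [15]). *A mapping $S$ is nonspreading if and only if, for all $x,y\in C$,*
$$\Delta_S(x,y):=\|x-y\|^2+2\langle x-Sx,y-Sy\rangle-\|Sx-Sy\|^2\ge0.$$

From now on (1.2) is assumed, and every normalized problem is translated so that $p=0$. We put
$$\lambda_n=1-\beta_n,\quad s_n=y_n-Sy_n,\quad d_n=x_n-u_n,\quad v_n=s_n+d_n,\quad E_n=\|s_n\|^2+\|d_n\|^2+\alpha_n.$$
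Then $\alpha_n\le\sqrt{E_n}$ and
$$x_{n+1}-x_n=\lambda_n\big(\alpha_n(u-u_n)-v_n\big).\tag{2.1}$$
Constants in $O(\cdot)$ may depend on the control sequences, but never on the problem or on $H$.

**Lemma 2.3.** *For a normalized problem, $x_n,u_n,y_n,Sy_n$ lie in the closed unit ball, $\|x_{n+1}\|^2\le\|x_n\|^2+\alpha_n$, and*
$$\|x_{n+1}-x_n\|^2=O(E_n),\qquad\sum_{k=m}^nE_k=O\Big(1+\sum_{k=m}^n\alpha_k\Big).$$

*Proof.* Lemmas 2.1 and 2.2 give $\|u_n\|^2\le\|x_n\|^2-\|d_n\|^2$ and $\|Sy_n\|\le\|y_n\|$. The first assertion follows by induction. Since $\|y_n\|^2\le\alpha_n+\|u_n\|^2$, expanding $\|x_{n+1}\|^2$ gives
$$\lambda_n\|d_n\|^2+\beta_n\lambda_n\|x_n-Sy_n\|^2\le\|x_n\|^2-\|x_{n+1}\|^2+\alpha_n.$$
The remaining assertions follow from this inequality, (2.1), and $\|s_n\|\le\|x_n-Sy_n\|+\|d_n\|+2\alpha_n$. $\square$

The next lemma realizes a freely controlled recursion as an orbit of (1.1).

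**Lemma 2.4.** *Let $X$ be a Euclidean space of dimension at least two and $e\in X$ a unit vector. Let $0<h\le1/100$ and $\kappa=4h^2$, and let $U$ be orthogonal with $Ue=e$ and $\|I-U\|\le h$. Suppose that $w_1=e$ and, for $k<n$,*
$$z_k=\alpha_ke+(1-\alpha_k)w_k,\qquad w_{k+1}=\beta_kw_k+\lambda_k\big((1-\kappa)Uz_k+g_k\big),\tag{2.2}$$
*where $\|w_k-e\|\le1/4$, $\|g_k\|\le\kappa/50$, and $g_k=0$ whenever $\alpha_k=1$. Suppose that $w_1,\dots,w_n$ has $N$ $\varepsilon'$-fluctuations, and let $\varepsilon<\varepsilon'$.*

*Then there is a normalized problem with $C=X\oplus\mathbb R$ and $S$ of class $C^\infty$ for which $x_1,\dots,x_n$ has $N$ $\varepsilon$-fluctuations. If $r_n$ is constant, one can take $C=X$.*

*Proof.* *Step 1. A family of nonspreading mappings.* Work in $X$ or in $X\oplus\mathbb R$, extending $U$ by the identity. Let $e'\perp e$ be a unit vector, and put
$$Jx=\langle x,e\rangle e'-\langle x,e'\rangle e,\qquad L=(1-\kappa)U(I+hJ),\qquad A=I-L.$$
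Let $\Omega$ be the open ball of radius $1/3$ about $e$. We claim that $S=L+G$ is nonspreading whenever $G$ vanishes outside $\Omega$ and $\|Gx\|\le\sigma:=\kappa/40=h^2/10$ for all $x$.

We have $A=(I-U)-hUJ+\kappa U(I+hJ)$, so $\|A\|^2\le(2h+2\kappa)^2\le5h^2$. Since $J$ is skew, $\|L\|^2\le(1-4h^2)^2(1+h^2)\le1-6h^2$. Using $2\langle Ax,Ay\rangle=\|Ax\|^2+\|Ay\|^2-\|A(x-y)\|^2$, we obtain
$$\Delta_L(x,y)\ge h^2\|x-y\|^2+\|Ax\|^2+\|Ay\|^2.$$
This settles the case $x,y\notin\Omega$. Otherwise we may assume by symmetry that $x\in\Omega$. Then
$$\|Ax\|\ge h\|Jx\|-h\|x-e\|-2\kappa\ge\tfrac23h-\tfrac13h-2\kappa\ge\tfrac14h.$$
Expanding $\Delta_S$ and completing squares gives
$$\begin{aligned}\Delta_S(x,y)&\ge\Delta_L(x,y)-4\sigma\|x-y\|-2\sigma(\|Ax\|+\|Ay\|)-6\sigma^2\\&\ge(h/4-\sigma)^2-4\sigma^2/h^2-8\sigma^2.\end{aligned}$$
This is positive, because $4\sigma^2/h^2=h^2/25$ and $\sigma\le h/1000$. The claim follows. Note also that $S0=0$.

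*Step 2. General position.* Regard the $z_k$ as affine functions of $w_1$ and of those $g_j$ for which $\alpha_j<1$. Let $\alpha_k<1$. Moving $w_1$, or $g_j$ with $j<k$, in the direction $e$ moves $z_k$, whereas $z_j$ does not depend on $g_j$. Hence, after an arbitrarily small change of these variables, the points $z_k$ with $\alpha_k<1$ are distinct from one another and from $e$. We may arrange that $\|w_1\|\le1$, $\|g_k\|\le\sigma$, and $\|z_k-e\|\le0.3$, and that $N$ $\varepsilon$-fluctuations remain. Now $z_j=z_k$ implies $g_j=g_k$.

*Step 3. The bifunction.* If $r_n\equiv r$, choose $e'\in X$ and $F(x,y)=\frac hr\langle Jx,y-x\rangle$. Then $T_r=(I+hJ)^{-1}$ and $LT_r=(1-\kappa)U$. Since $\|T_rz-z\|\le h\|z\|$, the points $T_rz_k$ lie in $\Omega$. Using bump functions with disjoint supports, choose a smooth $G$ as in Step 1 with $G(T_rz_k)=g_k$ for $k<n$. For $u=T_re$ and $x_1=w_1$, induction gives $y_k=T_rz_k$ and $x_{k+1}=w_{k+1}$ for $k<n$.

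For general $r_n$, let $e'$ span the extra coordinate and take
$$F(x,y)=f(y)-f(x),\qquad f(x)=|\langle x,e'\rangle|/\inf_nr_n.\tag{2.3}$$
Each $T_{r_n}$ is soft thresholding of that coordinate at a level at least $1$. It therefore equals the orthogonal projection $P_X$ on the unit ball. Also $P_XL=(1-\kappa)U$ on $X$. Choose $G$ as before, now with $G(z_k)=g_k$, and let $u=e$ and $x_1=w_1$. Lemma 2.3 and induction give $y_k=z_k$ and $P_Xx_{k+1}=w_{k+1}$ for $k<n$.

Both bifunctions satisfy (A1)–(A4), and both problems are normalized with $p=0$. $\square$

*Remark 2.5.* We apply Lemma 2.4 with $X=\mathbb R\times Y$, where $Y=\mathbb R$ or $\mathbb C$. We take $e=(1,0)$ and $g_k\in Y$, and let $U$ multiply $Y$ by a scalar $\nu$ of modulus one. Write $w_k=(1-t_k,\zeta_k)$ and $\theta_k=(1-\kappa)(1-\alpha_k)$. Then $t_1=\zeta_1=0$, and (2.2) becomes
$$t_{k+1}=(\beta_k+\lambda_k\theta_k)t_k+\lambda_k\kappa,\qquad\zeta_{k+1}=(\beta_k+\lambda_k\theta_k\nu)\zeta_k+\lambda_kg_k.\tag{2.4}$$
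In particular,
$$t_{k+1}-t_k=\lambda_k\big(\kappa-(1-\theta_k)t_k\big),\qquad\max\{\kappa,\alpha_k\}\le1-\theta_k\le\kappa+\alpha_k.\tag{2.5}$$
By induction, $0\le t_k\le1$ and $|\zeta_k|\le t_k/50$. Thus $\|w_k-e\|\le1/4$ whenever $t_k\le1/5+\kappa$. If $\alpha_k\ge5\kappa$ for all $k\le n$, then $t_k\le1/5$ for all $k\le n$.

**Lemma 2.6.** *Suppose that a finite sequence in $\mathbb C$ has moduli at least $\rho>0$, and that its argument increases by steps in $[0,h]$, where $h\le1$, and by at least $\Theta$ in total. For $0<\psi\le2$, it has at least $\lfloor\Theta/(\psi+h)\rfloor$ fluctuations of size $2\rho\psi/\pi$.*

*Proof.* Cut the sequence into successive stretches on which the argument increases by an amount in $[\psi,\psi+h]\subset[0,\pi]$. The endpoints of each stretch are at distance at least $2\rho\sin(\psi/2)\ge2\rho\psi/\pi$. $\square$

For the upper bounds we use the condition
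$$\{\alpha_n\}\text{ is nonincreasing},\qquad0<c_1\le n\alpha_n\le c_2\ \text{ for all } n,\qquad r_n\equiv r.\tag{H}$$
A *block* is a segment $x_n,\dots,x_{2n}$. Treating fluctuations within blocks separately from widely spaced ones is an idea from [7] and [8, Section 4]. Measuring progress by the squared distance to the anchor goes back to Halpern [2]; see also [9].

**Lemma 2.7.** *Assume (H), and let $0<\varepsilon\le1$. There is an integer $K$, depending only on $\varepsilon$ and the control sequences, such that the following hold for every normalized problem in every Hilbert space.*

1. *A family of $\varepsilon$-fluctuations with $i_1\ge K$ and $i_{\ell+1}\ge Kj_\ell$ for all $\ell$ has at most $32/\varepsilon^2$ members.*
2. *If every block has at most $B$ $\varepsilon$-fluctuations, then $\{x_n\}$ has at most $(1+32/\varepsilon^2)(1+K(B+1))$.*
3. *If $n\ge K$ and the block $x_n,\dots,x_{2n}$ has an $\varepsilon$-fluctuation, then there is $q$ with $\|q\|\ge\varepsilon^2/9$ such that $\|x_k\|^2$ and $\|x_k-q\|^2$ have total variation at most $K$ on this block.*

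*Proof.* In this proof, implied constants may also depend on $\varepsilon$.

*Step 1. Weighted means.* Put $\eta=\varepsilon^2/72$ and $\tau_k=\lambda_k\alpha_k$. Choose $\Lambda>2$ with $(\Lambda/2)^{-(1-b)c_1}\le\eta$. For $n\ge\Lambda$, let $I_n=\{k:n/\Lambda\le k<n\}$ and
$$\varrho_n=\prod_{k\in I_n}(1-\tau_k),\qquad\omega_{k,n}=\frac{\tau_k}{1-\varrho_n}\prod_{k<j<n}(1-\tau_j)\quad(k\in I_n).$$
Then $\varrho_n\le\eta$, and the weights $\omega_{k,n}$ sum to one. Define
$$q_n=\sum_{k\in I_n}\omega_{k,n}x_k,\qquad\Psi_n=\sum_{k\in I_n}\omega_{k,n}\|u-x_k\|^2,$$
so that $\|u-q_n\|^2\le\Psi_n\le4$. Lemma 2.3 and the Cauchy–Schwarz inequality give
$$\sum_{n/\Lambda\le k\le2n}E_k=O(1),\qquad\sum_{n/\Lambda\le k\le2n}\sqrt{E_k}=O(\sqrt n).\tag{2.6}$$

The sequence $j\mapsto\omega_{j,m}/\lambda_j$ is the product of $\alpha_j$ and a monotone sequence bounded by $2$. Its maximum and its total variation on $I_m$ are therefore $O(1/m)$. By (2.1),
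$$\lambda_jv_j=x_j-x_{j+1}+O(\alpha_j),\qquad2\lambda_j\langle v_j,x_j\rangle=\|x_j\|^2-\|x_{j+1}\|^2+O(E_j).$$
Summation by parts and (2.6) now show that
$$\sum_j\omega_{j,m}E_j,\qquad\sum_j\omega_{j,m}v_j,\qquad\sum_j\omega_{j,m}\langle v_j,x_j\rangle\qquad\text{are all }O(1/m).\tag{2.7}$$

*Step 2. The mean $q_m$ acts as an approximate solution.* Lemmas 2.1 and 2.2 give
$$\langle d_k-d_j,x_k-x_j\rangle\ge\|d_k-d_j\|^2,\qquad2\langle s_k-s_j,y_k-y_j\rangle\ge\|s_k-s_j\|^2-2\langle s_k,s_j\rangle.$$
Substitute $y_k=x_k-d_k+\alpha_k(u-u_k)$, and likewise $y_j$, in the second inequality, and add twice the first. This yields
$$2\langle v_k-v_j,x_k-x_j\rangle\ge\|v_k-v_j\|^2-2\langle s_k,s_j\rangle-4(\alpha_k+\alpha_j)\|s_k-s_j\|.\tag{2.8}$$
Hence
$$\|v_k\|^2-2\langle v_k,x_k-x_j\rangle\le2\langle v_j,x_j-x_k\rangle+O\big(\sqrt{E_kE_j}+E_j+\alpha_k\sqrt{E_k}\big).$$
Average over $j$ with the weights $\omega_{j,m}$ and use (2.7). For every $k$ we obtain
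$$\|v_k\|^2-2\langle v_k,x_k-q_m\rangle\le O(R_{k,m}),\qquad R_{k,m}:=(\alpha_k+m^{-1/2})\sqrt{E_k}+1/m.$$
On the other hand, (2.1) gives
$$\begin{aligned}\|x_{k+1}-q_m\|^2\le{}&\|x_k-q_m\|^2+2\tau_k\langle u-x_k,x_k-q_m\rangle\\&+\lambda_k\big(\|v_k\|^2-2\langle v_k,x_k-q_m\rangle\big)+O(\alpha_k\sqrt{E_k}).\end{aligned}$$
Since $2\langle u-x,x-q\rangle=\|u-q\|^2-\|u-x\|^2-\|x-q\|^2$, it follows that
$$\|x_{k+1}-q_m\|^2\le(1-\tau_k)\|x_k-q_m\|^2+\tau_k\big(\Psi_m-\|u-x_k\|^2\big)+O(R_{k,m}).\tag{2.9}$$

*Step 3. Proof of (1) and (2).* Iterate (2.9) over $k\in I_n$. By (2.6),
$$\|x_n-q_m\|^2\le4\varrho_n+(1-\varrho_n)(\Psi_m-\Psi_n)+O\big(n^{-1/2}+\sqrt{n/m}+n/m\big).$$
Thus, for every sufficiently large $K$,
$$\|x_n-q_m\|^2\le\Psi_m-\Psi_n+9\eta\qquad(n\ge K,\ m\ge Kn).$$
Given $N$ fluctuations as in (1), put $n_{N+1}=Kj_N$. For $\ell=N,\dots,1$, choose $n_\ell\in\{i_\ell,j_\ell\}$ with $\|x_{n_\ell}-q_{n_{\ell+1}}\|\ge\varepsilon/2$. Then
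$$\Psi_{n_{\ell+1}}-\Psi_{n_\ell}\ge\varepsilon^2/4-9\eta=\varepsilon^2/8.$$
Summing over $\ell$ proves (1).

For (2), take any family of fluctuations and select greedily from left to right a subfamily spaced as in (1). Each unselected fluctuation starts in an interval $[j,Kj)$, where $j=1$ or $j$ is the end of a selected one. Such an interval is covered by $K$ intervals of the form $[n,2n)$, and at most $B+1$ fluctuations start in each of these. This proves (2).

*Step 4. Proof of (3).* Some $m\in[n,2n]$ has $\|x_m\|\ge\varepsilon/2$. From $\|y_k\|^2\le(1-\alpha_k)\|x_k\|^2+2\alpha_k\langle u,y_k\rangle$ and $\|y_k-x_k\|\le3\sqrt{E_k}$, we get
$$\|x_{k+1}\|^2\le(1-\tau_k)\|x_k\|^2+2\tau_k\langle u,x_k\rangle+O(\alpha_k\sqrt{E_k}).$$
Iterating over $I_m$ gives $\varepsilon^2/4\le\eta+2\|q_m\|+O(m^{-1/2})$. For $K$ large, $q=q_m$ therefore satisfies $\|q\|\ge\varepsilon^2/9$.

For $k\in[n,2n]$ we have $1/m=O(\alpha_k)$, so $R_{k,m}=O(E_k)$. By (2.9) and Lemma 2.3, the increments of $\|x_k-q\|^2$ and of $\|x_k\|^2$ are bounded above by $O(E_k)$. Their positive parts have sum $O(1)$ by (2.6). Both sequences take values in $[0,4]$, so their total variations are $O(1)$. Enlarging $K$ completes the proof. $\square$

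## 3. Main Results

We begin with the lower bound. It holds whether or not the control sequences have bounded variation.

**Theorem 3.1.** *Let the control sequences satisfy (1.2). Suppose that $\dim H\ge4$, or that $\dim H=3$ and $r_n$ is constant.*

1. *We have $N_H(\varepsilon_0)=\infty$.*
2. *If $\alpha_n=n^{-\gamma}$ with $0<\gamma\le1$, there are $c,c',\varepsilon_1>0$, depending only on the control sequences, such that*
$$c\,\frac{n^{1-\gamma/2}}{\varepsilon}\le N_H(\varepsilon,n)\le c'\,\frac{n^{1-\gamma/2}}{\varepsilon}$$
*for all sufficiently large $n$ and all $\varepsilon\in[n^{-\gamma/2},\varepsilon_1]$.*

*Both lower bounds hold already for $C^\infty$ mappings of $\mathbb R^4$, or of $\mathbb R^3$ when $r_n$ is constant.*

*Proof.* Since $C$ may be a subspace of $H$, it suffices to apply Lemma 2.4 with $X=\mathbb R\times\mathbb C$.

*Step 1. The helix.* In Remark 2.5 take $\nu=\exp(\mathrm ih)$. Fix $n_0$ such that $\alpha_k\le1/2$ for $k\ge n_0$. Put
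$$\mu_k=\beta_k+\lambda_k\theta_k\nu,\qquad\phi_1=0,\qquad\phi_{k+1}=\phi_k+\arg\mu_k.$$
Let $g_k=0$ for $k<n_0$, and $g_k=(\kappa/50)\exp(\mathrm i\phi_{k+1})$ for $k\ge n_0$. By (2.4), $\zeta_k=\rho_k\exp(\mathrm i\phi_k)$, where $\rho_{n_0}=0$ and
$$\rho_{k+1}=|\mu_k|\rho_k+\lambda_k\kappa/50\qquad(k\ge n_0).$$
Since $|\mu_k|\ge\beta_k+\lambda_k\theta_k-\lambda_kh^2/2$ and $\rho_k\le1/50$, we have
$$\rho_{k+1}\ge(\beta_k+\lambda_k\theta_k)\rho_k+\lambda_k\kappa/100.$$
Comparison with the recursion for $t_k$ shows that $t_k-100\rho_k\le t_{n_0}\le n_0\kappa$. Also $\arg\mu_k\ge\operatorname{Im}\mu_k=\lambda_k\theta_k\sin h$, because $|\mu_k|\le1$. Hence, for $k\ge n_0$,
$$\rho_k\ge\frac{t_k-n_0\kappa}{100},\qquad\frac{(1-b)h}{4}\le\phi_{k+1}-\phi_k\le h.\tag{3.1}$$

*Step 2. Proof of (1).* Take $h$ so small that $n_0\kappa\le1/20$. Since $\alpha_k\to0$, (2.5) shows that $t_k$ cannot remain below $1/5$. Let $n$ be the first index with $t_n\ge1/5$. The increments of $t_k$ are at most $\kappa$. Thus $t_k\le1/5+\kappa$ for $k\le n$, and $t_k\ge1/10$ during the last $\lfloor1/(10\kappa)\rfloor$ steps up to $n$.

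On this stretch $k>n_0$. By (3.1), $\rho_k\ge\varepsilon_0$ there, and the argument increases by at least
$$\frac{(1-b)h}{4}\Big\lfloor\frac1{40h^2}\Big\rfloor,$$
which tends to infinity as $h\to0$. Lemma 2.6 with $\psi=2$ gives arbitrarily many fluctuations of size $4\varepsilon_0/\pi>\varepsilon_0$. Lemma 2.4 now proves (1).

*Step 3. Proof of (2).* Given a large $n$, take $\kappa=n^{-\gamma}/5$, so that $h=n^{-\gamma/2}/\sqrt{20}$. By Remark 2.5, $t_k\le1/5$ for $k\le n$. For $n/4\le k\le n$ we have $1-\theta_k\le21\kappa$, so (2.5) gives
$$1-21t_{k+1}\le(1-21\lambda_k\kappa)(1-21t_k).$$
Since $n\kappa\ge1/5$, we have $21\kappa(n/4-1)\ge1$ for large $n$. Hence $21t_k\ge1-\exp(b-1)$ for $n/2\le k\le n$. By (3.1), $\rho_k\ge\varepsilon_1$ on this range for large $n$, where $\varepsilon_1>0$ depends only on $b$.

Apply Lemma 2.6 with $\psi=2\varepsilon/\varepsilon_1$, and then Lemma 2.4. We obtain
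$$N_H(\varepsilon,n)\ge\Big\lfloor\frac{(1-b)h\lfloor n/2\rfloor}{4(2\varepsilon/\varepsilon_1+h)}\Big\rfloor.$$
As $h\le\varepsilon\le\varepsilon_1$, this is the required lower bound.

For the upper bound, Lemma 2.3 and the Cauchy–Schwarz inequality give
$$\sum_{m\le k<2m}\|x_{k+1}-x_k\|=O(m^{1-\gamma/2}).$$
Summing over powers of two shows that the path $x_1,\dots,x_n$ has length $O(n^{1-\gamma/2})$. Each fluctuation uses at least $\varepsilon$ of this length. $\square$

The next theorem shows that dimension three is the exact threshold, and identifies the exceptional weights in the plane.

**Theorem 3.2.** *Let $\dim H\ge2$. Assume (1.2), with $\{\alpha_n\}$ nonincreasing and $r_n$ constant. The following are equivalent.*

1. *$N_H(\varepsilon)<\infty$ for every $\varepsilon>0$.*
2. *$N_H(\varepsilon_0)<\infty$.*
3. *$\dim H=2$ and $0<\liminf n\alpha_n\le\limsup n\alpha_n<\infty$.*

*Proof.* Clearly (1) implies (2).

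*Step 1. (3) implies (1).* Condition (H) holds, and we may assume $\varepsilon\le1$. By Lemma 2.7(2), it is enough to bound the number of $\varepsilon$-fluctuations in a block $x_n,\dots,x_{2n}$. This is trivial if $n<K$ or if the block has none.

Otherwise take $q$ from Lemma 2.7(3). Write $x_k=(\xi_k,\chi_k)$ in orthonormal coordinates whose first axis points along $q$. Then
$$\xi_k=\frac{\|x_k\|^2-\|x_k-q\|^2+\|q\|^2}{2\|q\|},\qquad\chi_k^2=\|x_k\|^2-\xi_k^2.$$
Hence the total variations of $\xi_k$ and $\chi_k^2$ on the block are bounded in terms of $K$ and $\varepsilon$. For real $s,t$, a check of signs gives
$$\tfrac12(s-t)^2\le\big|s|s|-t|t|\big|\le|s^2-t^2|+(s-t)^2.$$
By Lemma 2.3, $\sum(\chi_{k+1}-\chi_k)^2=O(1)$ on the block. So the total variation of $\chi_k|\chi_k|$ is also bounded, uniformly in $n$ and in the problem. Each $\varepsilon$-fluctuation changes $\xi_k$ by at least $\varepsilon/2$ or changes $\chi_k|\chi_k|$ by at least $\varepsilon^2/8$. This proves (1).

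*Step 2. (2) implies (3).* Theorem 3.1 excludes $\dim H\ge3$. It remains to show that $N_H(\varepsilon_0)=\infty$ in the plane in the following two cases.

*Case 1. $\limsup n\alpha_n=\infty$.* There are indices $n$, with $n\alpha_n$ arbitrarily large, such that $k\alpha_k\le n\alpha_n$ for all $k\le n$. For such $n$ we have $\alpha_k\le2\alpha_n$ on $[n/2,n]$. In Remark 2.5 take $Y=\mathbb R$, $\nu=1$, and $\kappa=\alpha_n/5$. Then $t_k\le1/5$ and $|\zeta_k|\le1/250$ for $k\le n$, and $1-\theta_k\le11\kappa$ on $[n/2,n]$.

Let $g_k=0$ for $k<n/2$. After that, use $g_k=\kappa/50$ until $\zeta_k\ge1/1100$, then $g_k=-\kappa/50$ until $\zeta_k\le-1/1100$, and so on. Since
$$\zeta_{k+1}-\zeta_k=\lambda_k\big(g_k-(1-\theta_k)\zeta_k\big),$$
each step moves $\zeta_k$ by at least $(1-b)\kappa/100$ in the chosen direction. Each run therefore takes at most $1/((1-b)\kappa)$ steps, and is a fluctuation of size $1/1100>\varepsilon_0$. As $n\kappa$ is arbitrarily large, arbitrarily many runs are completed by time $n$. Lemma 2.4 with $C=X$ finishes this case.

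*Case 2. $\liminf n\alpha_n=0$.* Here the standard example of a slow rotation suffices. Let $C=\mathbb C$, $F=0$, $u=x_1=1$, and $Sx=x/(1-\mathrm ih)$, where $h=1/(4n)$. This mapping is firmly nonexpansive. We have $|x_{k+1}-1|\le|x_k-1|+h$, so $|x_n|\ge3/4$. With $\mu_k=\beta_k+\lambda_k/(1-\mathrm ih)$,
$$|x_{k+1}-\mu_kx_k|\le2\alpha_k,\qquad1-h^2\le|\mu_k|\le1,\qquad(1-b)h/2\le\arg\mu_k\le h.$$

Fix an integer $M$, and let $n\to\infty$ along a sequence with $n\alpha_n\to0$. For $n\le k\le Mn$, the point $x_k$ is within $2Mn\alpha_n=o(1)$ of $x_n\mu_n\cdots\mu_{k-1}$. For large $n$ these comparison points have moduli at least $1/2$, and their argument increases by at least $(1-b)(M-1)/8$. Since $M$ is arbitrary, Lemma 2.6 with $\psi=2$ gives arbitrarily many $\varepsilon_0$-fluctuations of $\{x_k\}$. $\square$

In infinite dimension, a single problem defeats any proposed bound.

**Corollary 3.3.** *Assume (1.2), and let $\Phi:(0,1)\to\mathbb N$ be nonincreasing. There is a normalized problem with $C=\ell^2$ and $S$ continuous whose iterates have at least $\Phi(\varepsilon)$ $\varepsilon$-fluctuations for every $\varepsilon\le\varepsilon_0/2$.*

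*Proof.* For $j\ge1$, the proof of Theorem 3.1 gives a problem on $\mathbb R^4$, with bifunction (2.3) and mapping $S_j$, that has $\Phi(2^{-j-1}\varepsilon_0)$ $\varepsilon_0$-fluctuations. On the Hilbert sum of these spaces put
$$Sx=\big(2^{-j}S_j(2^jx^{(j)})\big)_j,\qquad F(x,y)=\sum_j2^{-j}\big(f(y^{(j)})-f(x^{(j)})\big),$$
and multiply the $j$th anchor and starting point by $2^{-j}$.

Summing the nonspreading inequalities shows that $S$ is nonspreading. It is a linear contraction plus a uniformly convergent series of continuous mappings, so it is continuous. The bifunction satisfies (A1)–(A4), and its resolvents act componentwise. The problem is normalized, and the $j$th component of its orbit is $2^{-j}$ times the $j$th orbit. That component supplies the required fluctuations when $2^{-j-1}\varepsilon_0<\varepsilon\le2^{-j}\varepsilon_0$. $\square$

For comparison, we check that neither ingredient causes the failure by itself when the weights have order $1/n$.

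**Proposition 3.4.** *Assume (1.2) and (H), and let $\beta_n$ be constant. For each $\varepsilon>0$, the number of $\varepsilon$-fluctuations is bounded uniformly over all Hilbert spaces and all normalized problems in which $F=0$ or $S$ is firmly nonexpansive.*

*Proof.* Let $\varepsilon\le1$, write $\lambda=\lambda_n$, and keep the notation and conventions of the proof of Lemma 2.7. If $F=0$, then $s_k=v_k$; set $\iota=1$. If $S$ is nonexpansive, then (2.8) holds without the term $2\langle s_k,s_j\rangle$; set $\iota=0$. For $j\ge k$, combine (2.1) and (2.8) with
$$\alpha_k(u-u_k)-\alpha_j(u-u_j)=-\alpha_k(x_k-x_j)+\alpha_k(d_k-d_j)+(\alpha_k-\alpha_j)(u-u_j).$$
In both cases we obtain
$$\|x_{k+1}-x_{j+1}\|^2\le(1-\tau_k)\|x_k-x_j\|^2+2\iota\lambda\langle v_k,v_j\rangle+O\big(\alpha_k-\alpha_j+\alpha_k(\sqrt{E_k}+\sqrt{E_j})\big).$$

Average over $k\le j<k+l$, and put $V_k=l^{-1}\sum_{k\le j<k+l}\|x_k-x_j\|^2$. By (2.1), the average of the $v_j$ is $O(1/l+\alpha_k)$. Also $\sum_{k\in I_m}(\alpha_k-\alpha_{k+l})=O(l/m)$. Iterating over $I_m$ and using (2.6), we get for $l\le m$
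$$V_m\le4\eta+O\big(\sqrt m/l+l/m+m^{-1/2}\big).$$

Take $l=\lceil\delta n\rceil$, with $\delta>0$ small and independent of the problem. Since $4\eta=\varepsilon^2/18$, we have $V_m\le\varepsilon^2/16$ for $m\in[n,2n]$ once $n$ exceeds a uniform threshold. Thus $x_m$ is within $\varepsilon/4$ of $l^{-1}\sum_{m\le j<m+l}x_j$. These averages have total variation at most $2n/l\le2/\delta$ on the block, so the block has at most $4/(\delta\varepsilon)$ $\varepsilon$-fluctuations. The earlier blocks have bounded length, and Lemma 2.7(2) applies. $\square$

*Remark 3.5.* Under (H), uniform metastability does survive. Given $\varepsilon\le1$ and $g:\mathbb N\to\mathbb N$, put $n_1=K$ and $n_{\ell+1}=K(n_\ell+g(n_\ell))$. By Lemma 2.7(1), one of the first $\lfloor32/\varepsilon^2\rfloor+1$ intervals $[n_\ell,n_\ell+g(n_\ell)]$ contains no $\varepsilon$-fluctuation. So (1.1) in $\mathbb R^3$, with $\alpha_n=1/n$ and constant $r_n$, has a uniform rate of metastability but no uniform fluctuation bound.

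*Remark 3.6.* Estimate (3.14) of [5] is derived using $\|Sy_n-Sy_{n-1}\|\le\|y_n-y_{n-1}\|$, which a nonspreading mapping need not satisfy. For $\alpha_n=n^{-\gamma}$ with $0<\gamma<1$ and constant $\beta_n,r_n$, that estimate would give $\|x_{n+1}-x_n\|=O(1/n)$ uniformly, and hence $N_H(\varepsilon,n)=O(\varepsilon^{-1}\log n)$. Theorem 3.1(2) shows that the estimate is false in general. This does not contradict the convergence statement of [5], which we have not used.
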